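# The Exact Price of Post-Processing in Fair Log Loss Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair robust log-loss classifier of Rezaei et al. (2020) truncates a logistic regression and learns the weights together with the truncation. We ask how much is lost by keeping the weights of the ordinary, unfair fit. For demographic parity and a model with an intercept for each group, we answer this exactly. Shifting and truncating the unfair predictions raises the log loss by at most $\rho\approx1.2554$ times the increase paid by the best fair logistic model. The same factor holds against the value of the jointly trained robust game. The bound covers any number of groups and classes, and the model need not be correct or calibrated. No post-processing method has a smaller factor. No finite factor exists without truncation, without group intercepts, or under equalized odds. For nonlinear model classes with group intercepts, we show that the worst-case advantage of joint training is exactly $1/e$ nats.

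## Introduction

A classifier that must treat groups alike can be made to do so during training or afterwards. *In-processing* methods build the requirement into the training objective (Zafar et al. 2017; Agarwal et al. 2018). *Post-processing* methods keep a trained model and transform its output for each group (Hardt, Price, and Srebro 2016). The second route needs no retraining, but it cannot use features that the trained score has discarded.

Rezaei et al. (2020) derive a predictor with elements of both. Their minimax game yields a logistic regression whose probabilities are capped in one group and floored in the other. The truncation resembles a post-processing step, yet the weights are optimized along with it. They argue that this joint training matters, since it lets the decision boundary rotate. This raises a quantitative question: *if truncation is available either way, how much can retraining the weights gain?*

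Existing analyses do not settle this question.

- Post-processing is optimal when applied to the true conditional label distribution. Guarantees for estimated scores depend on their distance from that distribution (Wei, Ramamurthy, and Calmon 2021; Xian, Yin, and Zhao 2023), which does not vanish for a misspecified model.
- Post-processing competes with a whole hypothesis class when the score meets group-wise calibration and multiaccuracy conditions (Hu et al. 2023). A fitted logistic regression need not meet them.
- Ţifrea et al. (2024) prove an equivalence between in- and post-processing for generalized linear models. Their correction reads the full feature vector, so it can change every weight.
- For equalized odds, Woodworth et al. (2017) show that post-processing can be far from optimal, although it is hard to beat in experiments (Cruz and Hardt 2024).

We show that for demographic parity the answer is a universal constant. Call the increase in log loss over the unconstrained fit the *price* of a fair predictor. An explicit shift followed by truncation pays at most $\rho\approx1.2554$ times the price of any fair logistic model. It is computed from the scores and group memberships alone. Conversely, there are distributions on which every post-processing pays nearly this factor, even if it is tuned on the true labels. Retraining the logistic model can therefore save about 20.3% of the price, and never more.

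## Background

### Measures of fairness for probabilistic predictions

Let $(X,A,Y)$ consist of an input, a group and a label. There are finitely many labels and finitely many groups, each with probability $p_a>0$. The distribution may be a training sample or a population; all fitting and evaluation refer to the same one. A predictor $P$ assigns a probability vector $P(\cdot\mid x,a)$ to each input, and the decision is drawn from that vector. Its log loss, in nats, is $L(P)=\mathbb E[-\log P(Y\mid X,A)]$. We write $\mu_a$ for the label distribution in group $a$.

**Definition 1.** The *rates* of $P$ are the vectors $m_a=\mathbb E[P(\cdot\mid X,A)\mid A=a]$. A *rate constraint* $\Gamma$ is the set of predictors whose rates lie in a prescribed set. *Demographic Parity (D.P.)* requires all $m_a$ to be equal.

Approximate parity, the four-fifths rule and quotas are also rate constraints. *Equalized odds*, which compares the groups conditionally on $Y$, is not.

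### Robust log loss and logistic regression

Given integrable features $\phi$, the logistic models are $P_\theta(y\mid x,a)\propto e^{\theta^\top\phi(x,a,y)}$. We assume that the unconstrained minimum $L^*=\min_\theta L(P_\theta)$ is attained, and denote the fitted model by $R$.

The features have *group intercepts* if, for each pair $(a,y)$, some direction of $\theta$ adds a constant to the logit of label $y$ in group $a$ and has no other effect. For two groups and two labels, it suffices to include a bias term and the protected attribute. Rezaei et al. include the attribute in their experiments.

Let $\Xi$ be the set of conditional label distributions $Q(\hat y\mid x,a)$ satisfying $\mathbb E_Q\,\phi(X,A,\hat Y)=\mathbb E\,\phi(X,A,Y)$. The *robust log loss* (Grünwald and Dawid 2004) is

$$W(P)=\sup_{Q\in\Xi}\mathbb E_Q[-\log P(\hat Y\mid X,A)].$$

The fair robust predictor for D.P. minimizes $W$ over $\Gamma$.

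We use three standard facts. The true conditional distribution belongs to $\Xi$. A logistic model has the same expected loss under every $Q\in\Xi$. Finally, $R\in\Xi$ by first-order optimality. Hence every predictor $U$ satisfies

$$W(U)\ge L(U),\qquad W(U)\ge L^*+\mathbb E\,\mathrm{KL}(R\|U). \tag{1}$$

Both are equalities when $U$ is logistic. In that case they give the Pythagorean identity of Csiszár (1975), which also underlies the equivalence of Ţifrea et al. With group intercepts, every member of $\Xi$ has rates $\mu_a$.

## Formulation and Algorithms

### Fair log loss post-processing

**Definition 2.** A *post-processing* of $R$ is a predictor that depends on $(x,a)$ only through $R(\cdot\mid x,a)$ and $a$.

Random transformations need no separate treatment. Averaging one preserves its rates and does not increase its loss.

To define our constant, let $B(t)=t\log\frac{t}{t-1}-1$. Let $\rho$ be the unique solution in $(5/4,4/3)$ of

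$$2e^{-B(t)}+B(t)-1=t\log(1+1/t), \tag{2}$$

and put $\beta=B(\rho)$. Numerically, $\rho\approx1.2554$ and $\beta\approx0.999$.

### Parametric distribution form

Our predictor combines a logit shift, as used to correct for changed class priors (Saerens, Latinne, and Decaestecker 2002), with the truncation of Rezaei et al. One multiplier controls both, through the function

$$b(\lambda)=\begin{cases}\beta\lambda&0\le\lambda\le1,\\[2pt] \beta+\log\dfrac{3\lambda+2}{5}&\lambda\ge1.\end{cases}$$

**Definition 3.** For each group, fix multipliers $\lambda_a(y)\ge0$ and a probability vector $\pi_a$. The **Shifted Truncated Predictor** at $(x,a)$ is

$$P=\alpha S+(1-\alpha)\pi_a,\qquad S(y)\propto R(y\mid x,a)\,e^{-b(\lambda_a(y))},\qquad \alpha=\frac1{\max\{1,\langle\lambda_a,S\rangle\}}. \tag{3}$$

For two labels, let $z$ be the logit of $R$ and let $\sigma$ be the sigmoid. Take $\lambda_a(1)=c$, $\lambda_a(0)=0$ and $\pi_a(0)=1$. Then

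$$P(1\mid x,a)=\min\{\sigma(z-b(c)),\,1/c\}. \tag{4}$$

Exchanging the labels gives an upward shift with a floor. Thus $P$ is a truncated logistic regression with the weights of $R$, apart from the intercepts.

### Enforcing fairness constraints

Any positive rates can be met exactly. All proofs are in the supplementary material.

**Theorem 1.** *For any strictly positive probability vectors $m_a$, there are $\lambda_a$ and $\pi_a$ such that the predictor (3) has rates $m_a$ and*

$$\mathbb E[\alpha\langle\lambda_a,S\rangle\mid A=a]=\langle\lambda_a,m_a\rangle. \tag{5}$$

For two labels, the parameters can be found by bisection. As $c$ grows, the group mean of (4) decreases continuously from the rate of $R$ to zero. Condition (5) holds once that mean equals $m_a(1)$. A group whose rate must rise is handled by exchanging the labels.

### Approximation property

**Theorem 2.** *Suppose the features have group intercepts. Let $U$ be any predictor with $W(U)<\infty$, and let $P$ be given by Theorem 1 for the rates of $U$. Then*

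$$L(P)-L^*\;\le\;W(P)-L^*\;\le\;\rho\,\mathbb E\,\mathrm{KL}(R\|U)\;\le\;\rho\,\bigl(W(U)-L^*\bigr). \tag{6}$$

Since $P$ and $U$ have the same rates, $P$ satisfies every rate constraint that $U$ does. There are two main cases.

- If $U$ is a fair logistic model, however it was trained, the right side of (6) is $\rho$ times its actual price.
- If $U$ is the fair robust predictor, (6) bounds the effect of freezing the weights on the objective that $U$ optimizes. Its realized loss may be lower than that objective.

The competitor need not be known. Choose as target the rates of a minimizer of $\mathbb E\,\mathrm{KL}(R\|U)$ over $\Gamma$, or of a near-minimizer if none exists. This is the projection studied by Wei et al. (2021). It depends only on scores and groups, because replacing $U$ by $\mathbb E[U\mid R,A]$ preserves the rates and does not increase the divergence. The resulting $P$ competes with all of $\Gamma$ at once.

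The proof also covers regularization. Suppose $R=P_{\hat\theta}$ minimizes $F(\theta)=L(P_\theta)+\Omega(\theta)$, where $\Omega$ is convex and does not involve the group intercepts. Then the predictor $P$ with the rates of $P_\theta$ satisfies

$$L(P)-L(R)\le\rho\,\bigl(F(\theta)-F(\hat\theta)\bigr). \tag{7}$$

No other transformation of the scores improves the constant.

**Theorem 3.** *For every $c<\rho$, there is a finitely supported distribution with two groups, two labels and four features, including group intercepts, with the following property. Some logistic model $U$ satisfies D.P., and every post-processing $P$ of $R$ that satisfies D.P. has*

$$L(P)-L^*>c\,\bigl(L(U)-L^*\bigr)>0.$$

By (1), the fair robust predictor has loss at most $L(U)$. The advantage claimed for joint training is therefore real on these distributions.

### Necessity of the assumptions

**Theorem 4.** *In each of the following settings, the ratio of the best post-processing price to the price of the best fair logistic model is unbounded, already for two groups and two labels:*

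1. *D.P. with group intercepts, when post-processing may only shift each group's logit by a constant;*
2. *D.P. without group intercepts, with arbitrary post-processing;*
3. *equalized odds with group intercepts, with arbitrary post-processing.*

Part 3 is a log-loss version of the phenomenon found by Woodworth et al. (2017).

### Beyond linear models

The Pythagorean identity can fail for nonlinear classes such as neural networks. A sharp additive bound remains. A *group-wise shift* multiplies $P(y\mid x,a)$ by a positive factor depending only on $(a,y)$ and renormalizes.

**Theorem 5.** *Let $\mathcal H$ be any class of strictly positive predictors that is closed under group-wise shifts. Let $R$ minimize $L$ over $\mathcal H$, with finite loss. For every $U\in\mathcal H$, some post-processing $P$ of $R$ has the rates of $U$ and satisfies*

$$L(P)\le L(U)+1/e.$$

*The constant is optimal. For every $c<1/e$, there is an instance in which some $U\in\mathcal H$ satisfies D.P. and every D.P. post-processing of $R$ has loss above $L(U)+c$.*

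## Conclusions and Future Work

Once logistic regression has group intercepts and its output may be truncated, retraining for demographic parity improves the price by a factor of at most $\rho$. This factor is exact. Larger gains can occur when the intercepts are absent or the criterion depends on the true label.

Our results concern sampled decisions, evaluated on the distribution used for fitting. They do not address parity of thresholded decisions or out-of-sample error. It also remains to determine the best factor for overlapping groups, when the model has an intercept for each group but none for their intersections.

# Supplementary Materials

## Appendix A. Proofs

### Proof of Theorem 1

We use the excess-demand argument familiar from market equilibrium. Fix a group and omit its index. Let $D_y(\lambda)=\mathbb E[\alpha S(y)\mid A=a]$. This is continuous in $\lambda$ by bounded convergence. Also $\lambda(y)D_y\le1$, because $\alpha\langle\lambda,S\rangle\le1$.

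On the box $\prod_y[0,2/m(y)]$, send $\lambda$ to the coordinatewise projection of $\lambda+D(\lambda)-m$ onto the box. Brouwer's theorem gives a fixed point. If it had $\lambda(y)=2/m(y)$, then $D_y\ge m(y)$ and so $\lambda(y)D_y\ge2$, which is impossible. Hence $D_y\le m(y)$ for all $y$, with equality whenever $\lambda(y)>0$. This gives (5).

The nonnegative vector $m-D$ has total mass $\mathbb E[1-\alpha\mid A=a]$. Let $\pi$ be its normalization, or any probability vector if the mass is zero. Then $P$ has rates $D+(m-D)=m$. ∎

### Proof of Theorem 2

We first check that $\rho$ is well defined. On $[5/4,4/3]$, the function $B(t)=\sum_{k\ge2}t^{1-k}/k$ decreases from $1.011\ldots$ to $0.848\ldots>\log2$. The left side of (2) is therefore decreasing, while the right side is increasing. To three decimals, the two sides are $0.739$ and $0.735$ at $t=5/4$, and $0.705$ and $0.746$ at $t=4/3$. So there is exactly one root, and $0.84<\beta<1.012$.

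The main step is a scalar inequality.

**Lemma 1.** *Let $\lambda_0\in[0,1]$ and $\lambda\ge0$. Put $d=\lambda-\lambda_0$ and $\Delta=b(\lambda)-b(\lambda_0)$. Then*

$$(1+d)e^{-\Delta}+\Delta-1\le\rho\log(1+d/\rho). \tag{8}$$

*Proof.* **Case $\lambda\le1$.** Here $\Delta=\beta d$ and $|d|\le1$. We must show that

$$G(d)=\rho\log(1+d/\rho)-(1+d)e^{-\beta d}-\beta d+1$$

is nonnegative on $[-1,1]$. The definition of $\beta$ gives $G(-1)=0$, and (2) gives $G(1)=0$. Also $G(0)=G'(0)=0$. The function

$$J(d)=(\rho+d)G'(d)=\rho-\beta(\rho+d)+(\rho+d)(\beta d+\beta-1)e^{-\beta d}$$

extends to the real line. Its second derivative is a nonzero quadratic times $e^{-\beta d}$, so $J$ has at most four real zeros, counted with multiplicity. Since $J(-\infty)=+\infty$ and $J(+\infty)=-\infty$, the count is odd and hence at most three.

One zero is $0$. Rolle's theorem applied to $G$ gives another in $(-1,0)$ and another in $(0,1)$. These are all the zeros, and they are simple. The signs of $G'$ on $[-1,1]$ are thus $+,-,+,-$. As $G$ vanishes at $-1$, $0$ and $1$, it is nonnegative throughout.

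**Case $\lambda\ge1$.** Write $\lambda=1+t$ and $\nu=1-\lambda_0$. Then $d=\nu+t$ and $\Delta=\beta\nu+\log(1+3t/5)$. Let $f(t)$ be the left side of (8) minus the right side. The first case gives $f(0)\le0$, so it suffices to show $f'\le0$. With $g=(1+d)e^{-\Delta}$, differentiation gives

$$(1+d)f'(t)=(1-g)\frac{3\nu-2}{5+3t}-\frac{(\rho-1)d}{\rho+d}.$$

Since $\rho\ge5/4$, the subtracted term is at least $d/(5+4d)$. We show that the first term is at most this.

If $\nu\ge2/3$, then $1+d\ge\frac53(1+3t/5)$, so $g\ge\frac53e^{-\beta}>\frac35$. The first term is at most

$$\frac25\cdot\frac15<\frac2{23}\le\frac d{5+4d}.$$

If $\nu<2/3$, use $e^\Delta\ge(1+3\nu/5)(1+3t/5)\ge1+3d/5$. This gives $g-1\le2d/(5+3d)$. Moreover, $0<(2-3\nu)/(5+3t)\le2/(5+3d)$. The first term is at most

$$\frac{4d}{(5+3d)^2}\le\frac d{5+4d}.\qquad∎$$

**Lemma 2.** *Let $R$ be a positive probability vector, let $\lambda$ be a nonnegative vector, and define $S$ and $\alpha$ by (3). For every probability vector $U$,*

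$$\mathrm{KL}(R\|S)-\log\alpha+\alpha\langle\lambda,S\rangle\le\rho\,\mathrm{KL}(R\|U)+\langle\lambda,U\rangle.$$

*Proof.* We may assume that $U$ is positive. Put $\lambda_0=\alpha\langle\lambda,S\rangle=\min\{1,\langle\lambda,S\rangle\}$. Let $d_y=\lambda(y)-\lambda_0$, $\Delta_y=b(\lambda(y))-b(\lambda_0)$ and $Z=\sum_yR(y)e^{-\Delta_y}$. Then

$$\mathrm{KL}(R\|S)=\sum_yR(y)\Delta_y+\log Z,$$

$$\sum_yR(y)(1+d_y)e^{-\Delta_y}=Z\bigl(1+\langle\lambda,S\rangle-\lambda_0\bigr)=Z/\alpha.$$

Applying $\log s\le s-1$ at $s=Z/\alpha$, and then Lemma 1, gives

$$\mathrm{KL}(R\|S)-\log\alpha\le\sum_yR(y)\bigl[\Delta_y+(1+d_y)e^{-\Delta_y}-1\bigr]\le\rho\sum_yR(y)\log(1+d_y/\rho).$$

Subtract $\rho\,\mathrm{KL}(R\|U)$ from the last expression. A second use of $\log s\le s-1$ bounds the difference:

$$\rho\sum_yR(y)\log\frac{(1+d_y/\rho)U(y)}{R(y)}\le\sum_yU(y)d_y=\langle\lambda,U\rangle-\lambda_0.\qquad∎$$

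We now prove the theorem. By (1), $U$ is almost surely positive, so Theorem 1 applies to its rates $m_a$. Apply Lemma 2 at each $(x,a)$ and take expectations. The multiplier terms cancel by (5), leaving

$$\mathbb E[\mathrm{KL}(R\|S)-\log\alpha]\le\rho\,\mathbb E\,\mathrm{KL}(R\|U).$$

The quantity $\log(R(y)/S(y))$ equals $b(\lambda_a(y))$ plus a bounded function of $(x,a)$. Its expectation is therefore the same under every label distribution $Q$ that has the rates of $R$. Taking $Q=R$ identifies this expectation as $\mathbb E\,\mathrm{KL}(R\|S)$. Since $P\ge\alpha S$, every such $Q$ satisfies

$$\mathbb E_Q\log\frac{R(\hat Y\mid X,A)}{P(\hat Y\mid X,A)}\le\rho\,\mathbb E\,\mathrm{KL}(R\|U). \tag{9}$$

Every $Q\in\Xi$ has the rates of $R$ and gives $R$ the loss $L^*$. This proves the middle inequality of (6). The other two follow from (1).

For (7), the unpenalized intercepts ensure that $R$ has rates $\mu_a$, so (9) applies to the true labels. Direct expansion gives

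$$F(\theta)-F(\hat\theta)=\mathbb E\,\mathrm{KL}(R\|P_\theta)+\bigl[\nabla_\theta L(P_{\hat\theta})^\top(\theta-\hat\theta)+\Omega(\theta)-\Omega(\hat\theta)\bigr].$$

The bracket is nonnegative by optimality of $\hat\theta$ and convexity of $\Omega$. ∎

### Proof of Theorem 3

In this proof and the next, we identify a binary predictor with its probability of label 1. Put

$$w=1-2e^{-\beta}\in(0,1),\qquad u=\frac\rho{\rho-1},\qquad v=\frac\rho{\rho+1},$$

$$\delta=w(u-1)+(1-v),\qquad\kappa=w(u-1-\log u)+(v-1-\log v)>0.$$

We have $\rho(u-1)=u$, $\rho(1-v)=v$ and $\rho\log u=1+\beta$. Equation (2) gives $-\rho\log v=\beta-w$. Substitution yields

$$\rho\kappa=\delta+(1-w)(1+\beta)-2. \tag{10}$$

**Construction.** Let $\varepsilon\to0$ and $T=\log\frac{1-\varepsilon}\varepsilon$. The logit is linear in $(1,A,X_1,X_2)$, with $X_1=\pm1$. The fitted model will be $R=\sigma(TX_1)\in\{1-\varepsilon,\varepsilon\}$.

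We use unnormalized masses, which do not affect ratios of prices. Let $\sum_a$ denote the mass-weighted sum over group $a$, and let $\mathcal L$ denote the total loss. There are four cells:

| $A$ | $X_1$ | Mass | Weighted sum of $Y-R$ |
|---|---|---|---|
| 1 | $+1$ | $w/\varepsilon$ | $w$ |
| 1 | $-1$ | $1/\varepsilon$ | $-w$ |
| 0 | $+1$ | $(w/\varepsilon-h)/\varepsilon$ | $-w$ |
| 0 | $-1$ | $(1/\varepsilon+h)/\varepsilon$ | $w$ |

The bounded number $h$ is fixed below. The last column determines the label frequencies, which are valid for small $\varepsilon$. In particular, the first cell has only positive labels, and the second has positive labels of total mass $1-w$.

Set $X_2=0$ in group 0. In group 1, set $X_2=-\log u$ on the first cell. On the second cell, set $X_2=\log v$ on the negatives and $X_2=\xi$ on the positives, where

$$(1-w)(1-\varepsilon)\,\xi=w\log u+\bigl(1-\varepsilon(1-w)\bigr)\log v.$$

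Then $\xi$ is bounded, and $Y-R$ is orthogonal to $X_2$. The table shows that $Y-R$ is also orthogonal to $1$, $A$ and $X_1$. Hence $R$ is the logistic fit. It is unique by strict convexity of the loss in the logits.

Group 0 has $1/\varepsilon$ times the mass of group 1. Thus D.P. is the condition

$$\Phi(P):=\textstyle\sum_1P-\varepsilon\sum_0P=0,$$

and $\Phi(R)=h(1-2\varepsilon)$.

**A fair logistic model.** Let $U=\sigma(TX_1+X_2)$, which equals $R$ in group 0. On the first cell, $1-U=u\varepsilon+O(\varepsilon^2)$. On the negatives of the second cell, $U=v\varepsilon+O(\varepsilon^2)$. On its positives, whose mass is bounded, $U=\Theta(\varepsilon)$. Therefore

$$\delta_\varepsilon:=\textstyle\sum_1(R-U)\to\delta.$$

Choose $h=\delta_\varepsilon/(1-2\varepsilon)$. Then $\Phi(R)=\delta_\varepsilon$ and $\Phi(U)=0$. For Bernoulli distributions, $\mathrm{KL}(\varepsilon\|s\varepsilon)=\varepsilon(s-1-\log s)+O(\varepsilon^2)$, locally uniformly in $s>0$. The equality case of (1) gives

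$$\mathcal L(U)-\mathcal L(R)\to\kappa.$$

**Every fair post-processing.** A fair post-processing $P$ is constant on each cell and has $\Phi(P)=0$. Hence

$$\mathcal L(P)-\mathcal L(R)=\delta_\varepsilon+\bigl[(\mathcal L+\Phi)(P)-(\mathcal L+\Phi)(R)\bigr].$$

We bound the bracket cell by cell, uniformly in $P$.

*First cell.* Its term in $\mathcal L+\Phi$ is $(w/\varepsilon)(P-\log P)\ge w/\varepsilon$. At $R$ this term is $w/\varepsilon+O(\varepsilon)$. The difference is at least $-O(\varepsilon)$.

*Second cell.* Its term is

$$-(1-w)\log P-(1/\varepsilon-1+w)\log(1-P)+P/\varepsilon.$$

Write $P=s\varepsilon$ and use $-\log(1-P)\ge P$. The difference from the value at $R$ is at least

$$-(1-w)\log s+(2-\varepsilon)s-2-O(\varepsilon).$$

The minimum is at $s=(1-w)/(2-\varepsilon)$. Since $(1-w)/2=e^{-\beta}$, the difference is at least $(1-w)(1+\beta)-2-O(\varepsilon)$.

*Cells of group 0.* Each has mass $M=\Theta(\varepsilon^{-2})$ and a label frequency $\eta$ with $|\eta-R|=w/M$. Its contribution to the bracket is

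$$M\bigl[\mathrm{KL}(\eta\|P)-\varepsilon(P-\eta)\bigr]-M\,\mathrm{KL}(\eta\|R)-\varepsilon M(\eta-R).$$

The last two terms are $O(\varepsilon)$, using $\mathrm{KL}(\eta\|R)\le(\eta-R)^2/(R(1-R))$. For the first, $\log s\le s-1$ gives $\mathrm{KL}(\eta\|P)+\mathbb E_Pf-1\ge\mathbb E_\eta\log f$ for every positive $f$. Take $f(y)=1-\varepsilon(y-\eta)$ and use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. The first term is then at least $-M\varepsilon^2\eta(1-\eta)=-O(\varepsilon)$.

Adding these bounds and applying (10) gives $\mathcal L(P)-\mathcal L(R)\ge\rho\kappa-o(1)$. For small $\varepsilon$, the ratio of prices exceeds $c$. ∎

### Proof of Theorem 4

**Part 1.** Let $A$ be uniform on $\{0,1\}$. Given $A$, let $X=2A-1$ with probability $3/4$, and $X=0$ otherwise. Let $Y=1$ with probability $\sigma(TX)$, and use the features $(1,A,X)$. Then $R=\sigma(TX)$. The constant $1/2$ is a fair logistic model with price at most $\log2$.

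Consider any fair shift. By symmetry, we may assume its common rate is at most $1/2$. If it lowers the logit of group 1 by $s$, then $\frac34\sigma(T-s)\le\frac12$, so $s\ge T-\log2$. The event $\{A=1,X=0,Y=1\}$ has probability $1/16$ and incurs loss at least $s$. The price therefore diverges as $T\to\infty$.

**Part 2.** Let $\bar A=2A-1$ and $X_1$ be uniform signs with $\mathbb E[\bar AX_1]=\delta$, for small $\delta>0$. Put

$$R=\tfrac12+\tfrac14X_1=\sigma(X_1\log3),\qquad\Pr(Y=1\mid A,X_1)=R+\tfrac18(\bar A-\delta X_1).$$

Then $\mathbb E[Y\mid X_1]=R$, $\mathbb E(Y-R)^2=3/16$ and $\mathbb E[\bar A(Y-R)]=(1-\delta^2)/8$. The feature $X_2=\bar A-\frac23(1-\delta^2)(Y-R)$ is thus orthogonal to $Y-R$. So $R$ is the fit for the features $(1,X_1,X_2)$.

Here D.P. means $\mathbb E[\bar AP]=0$. The function $t\mapsto\mathbb E[\bar A\,\sigma(X_1\log3+tX_2)]$ equals $\delta/4$ at zero. Its derivative there is $\frac3{16}\mathbb E[\bar AX_2]\ge\frac3{16}\cdot\frac{11}{12}$, and its second derivative is uniformly bounded. It therefore vanishes at some $t=O(\delta)$. By (1), this gives a fair logistic model with price $O(\delta^2)$.

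Conditionally on $(A,X_1)$, the loss has second derivative at least 1 in $P$. Its derivative at $R$ is $-\frac23(\bar A-\delta X_1)$. Every fair post-processing consequently satisfies

$$L(P)-L^*\ge\frac\delta6+\mathbb E\Bigl[\tfrac23\delta X_1(P-R)+\tfrac12(P-R)^2\Bigr]\ge\frac\delta6-\frac{2\delta^2}9.$$

The ratio diverges as $\delta\to0$.

**Part 3.** Let $A,Y,M_1,M_2$ be independent, with $\Pr(A=1)=p$ and $Y$ uniform. Let $M_1=1$ with probability $3/4$, and $M_1=-1$ otherwise. Let $M_2=1$ with probability $2/3$, and $M_2=-2$ otherwise. Put

$$X_1=(1-A)(2Y-1)M_1,\qquad X_2=A(2Y-1)M_2.$$

The model $R=\sigma(X_1\log3)$ is correct in group 0, and $\mathbb EM_2=0$. Hence $R$ is the fit for $(1,A,X_1,X_2)$.

Since $\mathbb E\sigma(tM_2)$ equals $1/2$ at zero and tends to $2/3$, some fixed $t$ makes it $5/8$. The model $\sigma(X_1\log3+tX_2)$ then has true positive rate $5/8$ and false positive rate $3/8$ in both groups. Its price is $O(p)$.

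Any post-processing is constant on group 1. Equalized odds then makes its true and false positive rates equal, so $\mathbb E\,P(Y\mid X,A)=1/2$. Jensen's inequality gives $L(P)\ge\log2$. As $p\to0$, $L^*$ tends to the entropy of a Bernoulli$(1/4)$ variable, which is less than $\log2$. The ratio diverges. ∎

### Proof of Theorem 5

**Upper bound.** Every $\mu_a(y)$ is positive, since otherwise a shift would improve $R$. Let $U\in\mathcal H$ have rates $m_a$, and consider its shift $U'\propto U\mu_a/m_a$. The normalizer has mean 1 in each group, so Jensen's inequality gives

$$L(R)\le L(U')\le L(U)-\sum_ap_a\,\mathrm{KL}(\mu_a\|m_a). \tag{11}$$

Taking $U=R$ shows that $R$ has rates $\mu_a$.

Define $P$ by keeping mass $R(y\mid x,a)\min\{1,m_a(y)/\mu_a(y)\}$ on each label. Distribute the remaining mass in proportion to $(m_a-\mu_a)_+$. Then $P$ has rates $m_a$. Writing $\log^+=\max\{\log,0\}$ and using (11),

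$$L(P)\le L(R)+\sum_{a,y}p_a\mu_a(y)\log^+\frac{\mu_a(y)}{m_a(y)}\le L(U)+\sum_{a,y}p_a\mu_a(y)\log^+\frac{m_a(y)}{\mu_a(y)}.$$

Fix a group, and let $s$ be the $\mu_a$-mass of $\{y:m_a(y)>\mu_a(y)\}$. By Jensen's inequality, $\sum_y\mu_a(y)\log^+(m_a(y)/\mu_a(y))\le s\log(1/s)\le1/e$.

**Lower bound.** Let $A$ be uniform on $\{1,\dots,k\}$, and let $Y=(Y_1,Y_2)\in\{1,\dots,k\}^2$. Set $Y_1=A$ with probability $1-1/e$, and draw $Y_1$ uniformly otherwise. With $r=\Pr(Y_1=A)=1-\frac1e+\frac1{ek}$, the conditional entropy is

$$H(Y_1\mid A)=-r\log r+(1-r)\log(ek).$$

Choose $Y_2$ independent of $(A,Y_1)$, with full support and

$$H(Y_1\mid A)-1/k<H(Y_2)<H(Y_1\mid A).$$

Independently for $i=1,2$, let $X_i=Y_i$ with probability $1-\xi$, and draw $X_i$ uniformly otherwise. Let $\mathcal H$ consist of the group-wise shifts of the two posteriors $R_i=\Pr(Y=\cdot\mid A,X_i)$.

Each posterior is optimal among its own shifts. As $\xi\to0$, we have $L(R_1)\to H(Y_2)$ and $L(R_2)\to H(Y_1\mid A)$. Hence $R=R_1$ for small $\xi$. The predictor $U(y)=\frac1k\Pr(Y_2=y_2\mid X_2)$ is a shift of $R_2$. It satisfies D.P., and its loss tends to $\log k$.

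Let $P$ be a fair post-processing of $R_1$. Let $P_1$ be its marginal on the first label coordinate, with common rates $m$. Since $Y_2$ is independent of $(A,X_1,Y_1)$,

$$L(P)\ge H(Y_2)-\mathbb E\log P_1(Y_1).$$

Also $\mathbb E[P_1(a)\mid A=a,Y_1=a]\le m(a)/r$. Keeping only the event $Y_1=A$ and applying Jensen's inequality twice gives

$$-\mathbb E\log P_1(Y_1)\ge\frac rk\sum_a\log\frac r{m(a)}\ge r\log(kr).$$

Therefore $L(P)\ge\log k+(1-r)-1/k$. Since $1-r\to1/e$, taking $k$ large and then $\xi$ small completes the proof. ∎
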